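\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Roff}{\mathcal{R}_n^{\mathrm{off}}}
\newcommand{\Rphi}{\mathcal{R}_n^{\phi}}
\newcommand{\hf}{\widehat f_n}
\newcommand{\hu}{\widehat u}
\newcommand{\hh}{\widehat h}

\title{Offset Generalization Bounds for Transformers:\\ A Correction and a Short Proof}
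\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Li et al.\ (2026), which bounds the
excess risk of a Transformer by four times an offset Rademacher complexity.
The theorem is false as stated, so it cannot be proved at full strength. We
give counterexamples for single-head, multi-head and multi-layer models. We
then derive two corrected versions from one resampling step. The first keeps
the original hypotheses and constants and has an explicit remainder, which
disappears under two conditions that the original proof uses without stating.
The second covers noisy labels under a Bernstein condition. Finally, we obtain
covering number bounds and a rank-dependent $\mathcal O(\log n/n)$ rate. The
proofs are self-contained and use no tail inequality, localization or peeling.
\end{abstract}

\section{Introduction}

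Transformers \citep{vaswani} are the standard architecture for learning from
sequences, and it is natural to ask how many examples they need. For a
predictor $f$ with population risk $R(f)$, the quantity of interest is the
\emph{excess risk}
\[
\cE(f):=R(f)-\inf_{f'\in\mathcal J}R(f')
\]
relative to a target class $\mathcal J$. The approximation error of a
hypothesis class $\cF$ is $\cE_\cF:=\inf_{f\in\cF}\cE(f)$.

Global Rademacher complexity controls the remaining estimation error at the
rate $n^{-1/2}$. Faster rates are usually proved through local complexities
\citep{bbm} or through the offset complexity $\Roff$ of \citet{lrs}. Taking the
second route, \citet[Theorems 4.4, 4.7 and 4.11]{li} state that the empirical
risk minimizer $\hf$ over a bounded Transformer class satisfies
\begin{equation}\tag{C1}\label{C1}
\E\,\cE(\hf)\le 4\Roff(\cG,1/M)+\cE_\cF
\end{equation}
for every $\kappa$-Lipschitz loss. Here $\cG$ is the class of conditional
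excess losses, and $M/2$ is an explicit uniform bound on its members. Their
Corollaries 4.5, 4.8 and 4.13 deduce that
\begin{equation}\tag{C2}\label{C2}
\E\,\cE(\hf)\le\frac{2M}{n}\bigl(1+\log\E N_\infty(\delta,\cF,\mathbb X)\bigr)
+8\kappa\delta+\cE_\cF ,
\end{equation}
and their later results build on this inequality.

Both claims fail under the stated hypotheses. We therefore prove corrected
statements, as simply as we can. The paper makes three contributions.
\begin{itemize}
\item Under the original hypotheses, we prove \eqref{C1} and \eqref{C2} with
an explicit remainder. Under the two conditions implicit in the original
proof, this gives both claims with their stated constants
(Section~\ref{sec:orig}).
\item For noisy labels under a Bernstein condition, we prove bounds of the same
form, with the pointwise excess losses in place of $\cG$ and a larger $M$. The
only change in the resampling argument is the choice of one scalar function
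(Section~\ref{sec:bern}).
\item We disprove \eqref{C1} and \eqref{C2}. The examples also show that
neither the change of class nor the Bernstein condition repairs \eqref{C1} on
its own (Section~\ref{sec:counter}).
\end{itemize}

\section{Related Work}

On the Transformer side, \citet{edelman} and \citet{trauger} bound covering
numbers by matrix norms, and \citet{truong} studies rank constraints.
\citet{sakai} give spectrum-adaptive covering bounds and note that these could
be combined with the results of \citet{li}. The latter attribute their
symmetrization step to \citet{duan}. Our counterexamples address only the
statements of Li et al. The lower bound in them is Le Cam's two-point argument,
and the $n^{-1/2}$ barrier it exhibits is well known \citep[Chapter 14]{dgl}.

Fast rates under a Bernstein condition are also classical. \citet{bbm} prove
them with Talagrand's inequality and peeling, and the recent account of
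\citet{jiao} likewise uses Bousquet's inequality and localization. For the
squared loss and the star estimator, \citet[Theorem 3]{lrs} avoid these tools by
splitting the excess risk into two processes, each of which is symmetrized and
contracted. \citet{gsz} obtain fast rates by an information-theoretic argument.

The closest earlier arguments are the shifted symmetrization of
\citet[Lemma 5]{zh} and the identities of \citet[Section 4]{wm}, who express
the generalization error through one column of the supersample of \citet{sz}.
Either would yield the nonnegative case of Theorem~\ref{thm:orig}, and our
Lemma~\ref{lem:resample} is the Wang--Mao observation with a quadratic penalty.
What we add is a choice of function in that lemma which cancels the empirical
second moment exactly. The noisy case then needs one process and one
contraction, and its covering number form needs no contraction. Quadratic
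corrections of a similar kind occur in PAC-Bayes analysis \citep{mgg}.

\section{Preliminaries}

This section recalls the models and the statistical setting of \citet{li}.

\subsection{Self-Attention and Transformers}

An input is a matrix $X\in\mathbb R^{T\times d}$ whose rows are tokens. The
activation $\sigma$ acts entrywise, is $L_\sigma$-Lipschitz, and vanishes at
$0$. With $W_{QK}\in\mathbb R^{d\times d}$, $W_v\in\mathbb R^{d\times k}$,
$W_c\in\mathbb R^{k\times d}$ and a row-wise softmax, a \emph{single head}
computes
\[
\Phi(X)=\sigma\bigl(\operatorname{softmax}(XW_{QK}X^\top)XW_v\bigr)W_c .
\]
The \emph{multi-head} model adds $H$ such heads. The \emph{multi-layer} model
composes $L$ blocks $X\mapsto\Pi(\sigma(\Pi(\Phi(X))))$, where $\Pi$ projects
each row onto the Euclidean unit ball. Every head and block has its own
matrices. The prediction $f(X)$ is the inner product of a readout vector
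$w\in\mathbb R^d$ with the \texttt{[CLS]} row of the output. Throughout, $\cF$
is a class of predictors with any one of these three architectures.

\subsection{Excess Risk and Complexity Measures}

The sample $\mathbb D$ consists of $n$ independent pairs $Z_i=(X_i,Y_i)$ with
law $P$, and $\mathbb X=(X_i)_{i\le n}$. We write $Pu$ and $P_nu$ for the
population and sample means of a function $u$. The risk is
$R(f)=\E\,\ell(Y,f(X))$ for a loss $\ell\ge0$. An empirical risk minimizer
(ERM) minimizes $\sum_i\ell(Y_i,f(X_i))$ over $\cF$. As usual, estimators,
suprema and covering numbers are assumed measurable.

Fix a reference predictor $f^\star$ with
\[
a:=\inf_{f\in\cF}R(f)-R(f^\star)\ge0 .
\]
In \eqref{C1} and \eqref{C2}, $f^\star$ minimizes $R$ over $\cF$, so $a=0$.
Allowing $a>0$ lets us also take $f^\star$ to be a Bayes predictor outside
$\cF$. The pointwise and conditional excess losses are
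\[
h_f(x,y):=\ell(y,f(x))-\ell(y,f^\star(x)),\qquad
g_f(x):=\E[h_f(X,Y)\mid X=x].
\]
They form the classes $\cH$ and $\cG$ as $f$ ranges over $\cF$. To treat both
at once, we let $\cU=\{u_f\}$ denote either class, viewed as functions of
$z=(x,y)$. For an estimator $\hf\in\cF$ we put $\hu=u_{\hf}$ and $\hh=h_{\hf}$.
In both cases $Pu_f=R(f)-R(f^\star)$, so
\begin{equation}\label{eq:decomp}
\cE(f)=Pu_f+\cE_\cF-a .
\end{equation}
If $\hf$ minimizes $P_nu_f$ over $\cF$, as an ERM does when $\cU=\cH$, then
\begin{equation}\label{eq:erm}
\E P_n\hu\le\inf_{f\in\cF}\E P_nu_f=a .
\end{equation}

\begin{definition}[Offset Rademacher Complexity]
Let $\tau_1,\dots,\tau_n$ be independent uniform signs, independent of
$\mathbb D$. For $\beta>0$ and a scalar function $\phi$, set
\[
\Rphi(\cU,\beta):=\E\sup_{u\in\cU}\frac1n\sum_{i=1}^n
\bigl[\tau_i\,\phi(u(Z_i))-\beta\,u(Z_i)^2\bigr].
\]
The offset Rademacher complexity $\Roff(\cU,\beta)$ is the case $\phi(t)=t$.
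\end{definition}

The covering number $N_\infty(\delta,\cF,\mathbb X)$ is the least size of a
subset of $\cF$ that approximates every $f\in\cF$ to within $\delta$, uniformly
on $X_1,\dots,X_n$.

\section{Excess Risk of Transformers}\label{sec:main}

In this section we state the two corrected bounds and then show why correction
is needed. The proofs are in Appendix~\ref{app:main}.

\subsection{Bounds under the Original Assumptions}\label{sec:orig}

For $\cU=\cG$ and $f^\star\in\cF$, the following are the hypotheses of
\citet{li}.

\begin{assumption}[Bounded Parameters, Inputs and Target]\label{as:bounded}
In every head and layer, $W_v,W_c,W_{QK}$ have spectral norms at most
$B_v,B_c,B_{QK}$, and $\|w\|_2\le B_w$. Outside a null set, which we discard,
$\|X\|_{2\to2}\le B_X$ and $|f^\star(X)|\le B$.
\end{assumption}

\begin{assumption}[Lipschitz Excess Loss]\label{as:lip}
For all $f,f'\in\cF\cup\{f^\star\}$ and all $z=(x,y)$,
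\[
|u_f(z)-u_{f'}(z)|\le\kappa\,|f(x)-f'(x)| .
\]
\end{assumption}

Assumption~\ref{as:lip} holds for both $\cG$ and $\cH$ when $\ell(y,\cdot)$ is
$\kappa$-Lipschitz on the range of the predictors. The architecture enters only
through a bound $|f|\le A$ on $\cF$. Attention forms convex combinations of the
rows of $X$, which have norm at most $B_X$. Hence
$A=HB_wB_cB_vL_\sigma B_X$ works for one layer with $H\ge1$ heads. For the
multi-layer model, the last projection gives $A=B_w$. Since $u_{f^\star}=0$,
every $u_f$ takes values in
\[
I:=[-M/2,M/2],\qquad M:=2\kappa(A+B).
\]
For each architecture, this $M$ is the constant in \eqref{C1}. We write
$t^\pm=\max(\pm t,0)$.

\begin{theorem}[Offset Bound with Remainder]\label{thm:orig}
Under Assumptions~\ref{as:bounded} and~\ref{as:lip}, every estimator
$\hf\in\cF$ satisfies
\[
\E\,\cE(\hf)\le4\Roff(\cU,1/M)+\cE_\cF+\Delta,\qquad
\Delta:=\E\bigl[3P_n\hu+2(P+P_n)\hu^-\bigr]-a .
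\]
Suppose in addition that
\[
\text{\textup{(a)} $u_f\ge0$ for all $f\in\cF$},\qquad
\text{\textup{(b)} $\hf$ minimizes $P_nu_f$ over $\cF$}.
\]
Then $\Delta\le2a$. In particular, for $\cU=\cG$ and $a=0$, inequality
\eqref{C1} holds as written.
\end{theorem}

\begin{corollary}\label{cor:orig}
Under Assumptions~\ref{as:bounded} and~\ref{as:lip}, for every $\delta>0$,
\[
\E\,\cE(\hf)\le\frac{2M}{n}\,\E\log N_\infty(\delta,\cF,\mathbb X)
+8\kappa\delta+\cE_\cF+\Delta .
\]
In particular, \eqref{C2} holds under \textup{(a)} and \textup{(b)} when $a=0$.
\end{corollary}

\begin{remark}\label{rem:gap}
Appendix A.1 of \citet{li} uses both (a) and (b), and writes the same letter
for $h_f$ and $g_f$. An ERM satisfies (b) for $\cH$, and a Bayes predictor
$f^\star$ gives (a) for $\cG$. In general neither class has both properties.
Both do hold for an ERM with noiseless labels $Y=f^\star(X)$ and
$\ell(y,y)=0$, because then $g_f=h_f\ge0$.
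\end{remark}

\subsection{Bounds for Noisy Labels}\label{sec:bern}

With noisy labels, $h_f$ typically takes both signs. We work with $\cH$ and
replace (a) by the usual variance condition, which (a) implies with $V=M/2$.

\begin{assumption}[Bernstein Condition]\label{as:bern}
There is $V>0$ such that $Ph_f^2\le V\,Ph_f$ for all $f\in\cF$.
\end{assumption}

\begin{theorem}[Offset Bound for Noisy Labels]\label{thm:bern}
Let Assumptions~\ref{as:bounded}, \ref{as:lip} (for $\cH$) and~\ref{as:bern}
hold, and put $M_V:=2M+4V$. Every ERM satisfies
\[
\E\,\cE(\hf)\le4\Roff(\cH,1/M_V)+\cE_\cF+a .
\]
\end{theorem}

\begin{corollary}\label{cor:bern}
In the setting of Theorem~\ref{thm:bern}, for every $\delta>0$,
\[
\E\,\cE(\hf)\le\frac{2M_V}{n}\,\E\log N_\infty(\delta,\cF,\mathbb X)
+8\kappa\delta+\cE_\cF+a .
\]
\end{corollary}

\begin{remark}\label{rem:losses}
The assumptions cover the standard regression and classification problems,
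with no convexity of $\cF$. Let $D=\max(A,B)$, and note that
$h_f^2\le\kappa^2(f-f^\star)^2$. For the squared loss with $|Y|\le B$ and
$f^\star=\E[Y\mid X]$, we may take $\kappa=4D$. Since $Ph_f=P(f-f^\star)^2$, we
get $V=\kappa^2$. For the logistic loss with true log-odds $f^\star$ bounded by
$B$, we have $\kappa=1$. The conditional risk is minimized at $f^\star(x)$ and
has second derivative at least $e^{-D}/4$ on $[-D,D]$. Thus
$g_f\ge e^{-D}(f-f^\star)^2/8$ and $V=8e^D$. In both cases $a=\cE_\cF$ when
$f^\star\in\mathcal J$.
\end{remark}

\subsection{Failure of the Uncorrected Bounds}\label{sec:counter}

We now show that the remainder in Theorem~\ref{thm:orig} cannot be dropped.

\begin{theorem}[Counterexamples]\label{thm:counter}
Fix any of the three architectures, with any number of heads or layers. Each of
the following occurs with $f^\star\in\arg\min_\cF R$, and with
Assumptions~\ref{as:bounded} and~\ref{as:lip} holding for both $\cG$ and $\cH$.
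\begin{enumerate}
\item[(i)] \emph{Absolute loss.} There is a class $\cF$ with $\kappa=1$, $M=4$
and $N_\infty(1/n,\cF,\mathbb X)\le n$ such that, for every $n$ and every
estimator $\hf\in\cF$, some distribution gives
\[
\E\,\cE(\hf)-\cE_\cF\ge\frac1{6\sqrt n},\qquad
\max\{\Roff(\cG,\beta),\Roff(\cH,\beta)\}\le\frac1{8\beta n}
\quad\text{for all }\beta>0 .
\]
One may further require either that $g_f\ge0$ for all $f$, or that $g_f=h_f$
for all $f$.
\item[(ii)] \emph{Squared loss.} For every odd $n\ge5$ there are a class and a
distribution satisfying Assumption~\ref{as:bern} with $V=5$, for which the ERM
has
\[
\E\,\cE(\hf)-\cE_\cF>4\Roff(\cG,\beta)\quad\text{for all }\beta>0 .
\]
\end{enumerate}
\end{theorem}

In part (i), \eqref{C1} would give $1/(6\sqrt n)\le2/n$, which is false for
every $n>144$. With $\delta=1/n$, \eqref{C2} would give
$1/(6\sqrt n)\le8(2+\log n)/n$, which is false for large $n$. Larger constants
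do not help. The distribution depends on $n$, as it may, since the claims are
made for every distribution at every sample size.

For an ERM, the two variants of (i) show that neither (a) nor (b) suffices
alone. Part (i) also shows that Theorem~\ref{thm:bern} has no analogue without
a condition such as Assumption~\ref{as:bern}. Part (ii) shows that $\cH$ cannot
be replaced there by $\cG$.

\section{Parameter-Dependent Excess Risk Bounds}\label{sec:param}

Counting parameters turns Corollary~\ref{cor:bern} into a rate. List the weight
matrices of all heads and layers as $W_j\in\mathbb R^{m_j\times m_j'}$.

\begin{corollary}[Rank-Based Bound]\label{cor:rank}
In the setting of Theorem~\ref{thm:bern}, suppose that
$\operatorname{rank}W_j\le r_j$ throughout $\cF$, and let
$p=d+\sum_jr_j(m_j+m_j')$. Then
\[
\E\,\cE(\hf)\le\frac{2M_V\,p\log(1+Cn)+8\kappa}{n}+\cE_\cF+a ,
\]
where $C$ depends only on the architecture, its dimensions and the norm bounds.
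\end{corollary}

\begin{remark}
Norm-based entropy estimates have the form $\log N_\infty\le\Gamma/\delta^2$,
and in Corollary~\ref{cor:bern} they give only the rate $n^{-1/3}$. Theorem 5.3
of \citet{li} has $\log(\Gamma/\delta^2)$ where such an estimate supplies
$\Gamma/\delta^2$. We do not recover that statement, which is also contradicted
by the example in Theorem~\ref{thm:counter}(i).
\end{remark}

\section{Conclusion}

Boundedness and a Lipschitz loss do not give fast rates for Transformers. Fast
rates do hold for noiseless labels and, more generally, under a Bernstein
condition. In both cases the offset bound comes from evaluating the offset
process at the estimator, on a sample in which a random half of the points has
been redrawn.

Two matters are left open here. We have not treated the unbounded inputs
considered by \citet{li}, whose proofs rest on \eqref{C1}. It would also be
useful to have an equally short argument for high-probability bounds.

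\section*{Impact Statement}

This work is theoretical. It clarifies the conditions under which a proposed
guarantee for Transformers can be relied on.

\appendix

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

Throughout, $\phi:I\to\mathbb R$ is $1$-Lipschitz with $\phi(0)=0$.

\subsection{Proof of Theorem~\ref{thm:orig}}

We begin with the resampling step on which all the upper bounds rest.

\begin{lemma}[Resampling]\label{lem:resample}
For every estimator $\hf\in\cF$ and every $\beta>0$,
\[
\E\Bigl[P\bigl(\phi(\hu)-\beta\hu^2\bigr)
-P_n\bigl(\phi(\hu)+\beta\hu^2\bigr)\Bigr]\le2\Rphi(\cU,\beta).
\]
\end{lemma}

\begin{proof}
Let $\widetilde Z_i=Z_i$ if $\tau_i=-1$, and let $\widetilde Z_i$ be a fresh
independent draw from $P$ if $\tau_i=1$. Given the signs, the $\widetilde Z_i$
are independent with law $P$. So $(\widetilde Z,\tau)$ has the same law as
$(Z,\tau)$ and may be used to compute $\Rphi$. The supremum is at least the
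value at $\hu$, which is still trained on $\mathbb D$. Hence
\[
\Rphi(\cU,\beta)\ge\E\,\frac1n\sum_{i=1}^n
\bigl[\tau_i\phi(\hu(\widetilde Z_i))-\beta\hu(\widetilde Z_i)^2\bigr].
\]
Given $\mathbb D$, the $i$th summand has mean
$\frac12P(\phi(\hu)-\beta\hu^2)-\frac12(\phi(\hu)+\beta\hu^2)(Z_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Apply Lemma~\ref{lem:resample} with $\phi(t)=t$ and $\beta=1/M$. On $I$ we have
$2t^2/M\le|t|=t+2t^-$, so
\[
\E\bigl[P(\hu-2\hu^-)-P_n(3\hu+2\hu^-)\bigr]\le4\Roff(\cU,1/M).
\]
By \eqref{eq:decomp}, this is the stated bound. Under (a) we have $\hu^-=0$,
and under (b) inequality \eqref{eq:erm} applies. Together they give
$\Delta\le2a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bern}}

\begin{proof}
Put $\beta=1/M_V$ and $c=1-\beta M\in(0,1)$, and choose
\[
\phi(t)=ct-\beta t^2 .
\]
On $I$ we have $|\phi'|\le c+\beta M=1$. With this choice the empirical square
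in Lemma~\ref{lem:resample} cancels, leaving
\[
\E\bigl[cP\hh-2\beta P\hh^2-cP_n\hh\bigr]\le2\Rphi(\cH,\beta).
\]
Now $P\hh^2\le VP\hh$ and $c-2\beta V=\frac12$. Using \eqref{eq:erm} we get
$\E P\hh\le4\Rphi(\cH,\beta)+2a$, which by \eqref{eq:decomp} reads
\begin{equation}\label{eq:key}
\E\,\cE(\hf)\le4\Rphi(\cH,1/M_V)+\cE_\cF+a .
\end{equation}

It remains to show $\Rphi\le\Roff$. This is the contraction principle
\citep{lt} in the form given by \citet{mz}, and we include the standard proof.
Fix the sample and all signs except $\tau_j$. Write the sum in the definition
of $\Rphi$ as $\tau_j\phi(t_f)+q_f$, where $t_f=h_f(Z_j)$ and $q_f$ collects all
other terms. Then
\begin{align*}
2\,\E_{\tau_j}\sup_f\,[\tau_j\phi(t_f)+q_f]
&=\sup_{f,f'}\,[\phi(t_f)-\phi(t_{f'})+q_f+q_{f'}]\\
&\le\sup_{f,f'}\,[\,|t_f-t_{f'}|+q_f+q_{f'}]
=2\,\E_{\tau_j}\sup_f\,[\tau_jt_f+q_f].
\end{align*}
In the last step, symmetry in $f$ and $f'$ lets us drop the absolute value.
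Repeating this for $j=1,\dots,n$ removes every occurrence of $\phi$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:orig} and~\ref{cor:bern}}

\begin{proof}
We use the finite-class argument of \citet[Lemma 5]{lrs}. Let $\beta\le1/M$,
condition on the sample, and take a $\delta$-cover $\cF_\delta\subseteq\cF$ of
size $N=N_\infty(\delta,\cF,\mathbb X)$. Write
$S_f=\sum_i[\tau_i\phi(u_f(Z_i))-\beta u_f(Z_i)^2]$. The maps
$t\mapsto\pm\phi(t)-\beta t^2$ are $2$-Lipschitz on $I$, so
$\sup_{\cF}S_f\le\max_{\cF_\delta}S_f+2n\kappa\delta$. Since
$\cosh x\le e^{x^2/2}$ and $|\phi(t)|\le|t|$,
\[
\E_\tau e^{2\beta S_f}
=\prod_{i=1}^n\cosh\bigl(2\beta\phi(u_f(Z_i))\bigr)\,
e^{-2\beta^2u_f(Z_i)^2}\le1 .
\]
Jensen's inequality gives
$2\beta\,\E_\tau\max_{\cF_\delta}S_f
\le\log\sum_{\cF_\delta}\E_\tau e^{2\beta S_f}\le\log N$. Therefore
\[
4\Rphi(\cU,\beta)\le\frac{2}{\beta n}\,\E\log N+8\kappa\delta .
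\]
Inserting this in Theorem~\ref{thm:orig} proves Corollary~\ref{cor:orig}; for
\eqref{C2}, note that $\E\log N\le\log\E N$. Inserting it in \eqref{eq:key}
proves Corollary~\ref{cor:bern}, without the contraction step.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
Take $T=d=k=1$, $\sigma(t)=t$, $B_v=B_c=B_{QK}=B_X=B=1$ and $B_w=\rho/H$, where
$H=1$ for the single-head and multi-layer models. The softmax equals $1$, and
$\Pi$ is the identity on $[-1,1]$. For every architecture, therefore,
\[
\cF=\{x\mapsto\theta x:\ |\theta|\le\rho\},\qquad A=\rho .
\]
We identify $\hf$ with its slope $\widehat\theta$. The mean
$\bar\tau=\frac1n\sum_i\tau_i$ is symmetric with variance $1/n$, so
$\E(\bar\tau^+)^2=1/(2n)$ and $\E\bar\tau^+\le1/(2\sqrt n)$.

\emph{Part (i).} Let $\rho=1$ and $\ell(y,t)=|y-t|$. Then $\kappa=1$ and $M=4$,
and $n$ intervals of radius $1/n$ cover the slopes. Put
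$\varepsilon=1/(3\sqrt n)$. For $s\in\{-1,1\}$, let $\xi$ be a random sign with
mean $s\varepsilon$. Fix one of the two models
\[
(X,Y)=(1,\xi)\qquad\text{or}\qquad(X,Y)=(\xi,1).
\]
In both, the loss of $\theta$ is $1-\theta\xi$. Hence $f^\star(x)=sx$ and
\[
h_\theta=(1-s\theta)\,s\xi,\qquad Ph_\theta=(1-s\theta)\,\varepsilon .
\]
In the first model $g_\theta=(1-s\theta)\varepsilon\ge0$, and in the second
$g_\theta=h_\theta$.

In every case, $\cU$ consists of nonnegative multiples of one $\pm1$-valued
function. Its values can be absorbed into the signs $\tau_i$, so
\[
\Roff(\cU,\beta)\le\E\sup_{t\ge0}\,(t\bar\tau-\beta t^2)
=\frac{\E(\bar\tau^+)^2}{4\beta}=\frac1{8\beta n}.
\]

For the lower bound, let $\E_s$ refer to a sample with parameter $s$, and
$\E_0$ to uniform signs $\xi_i$. The likelihood ratio
$\Lambda_s=\prod_i(1+s\varepsilon\xi_i)$ satisfies
\[
\E_0(\Lambda_s-1)^2=(1+\varepsilon^2)^n-1\le e^{1/9}-1<\tfrac14 .
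\]
As $|\widehat\theta|\le1$, the Cauchy--Schwarz inequality gives
$|\E_s\widehat\theta-\E_0\widehat\theta|\le\frac12$. Choose $s$ with
$s\,\E_0\widehat\theta\le0$. Then
\[
\E_s\,\cE(\hf)-\cE_\cF=\varepsilon\,(1-s\,\E_s\widehat\theta)
\ge\frac\varepsilon2=\frac1{6\sqrt n}.
\]

\emph{Part (ii).} Let $\rho=1/n$ and $\ell(y,t)=(y-t)^2$. Let $X=1$ and let $Y$
be a uniform sign, so that $\kappa=4$ is admissible. Then $f^\star=0$,
$h_\theta=\theta^2-2\theta Y$ and $g_\theta=\theta^2$. Also
$Ph_\theta^2=\theta^4+4\theta^2\le5Ph_\theta$.

The ERM is the sample mean of the labels, clipped to $[-1/n,1/n]$. Since $n$ is
odd, that mean has absolute value at least $1/n$. So $|\widehat\theta|=1/n$ and
$\cE(\hf)-\cE_\cF=n^{-2}$ on every sample. On the other hand, dropping the
penalty gives
\[
4\Roff(\cG,\beta)\le4n^{-2}\,\E\bar\tau^+\le2n^{-5/2}<n^{-2}
\qquad\text{for }n\ge5 .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:param}}

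\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By the singular value decomposition, $W_j=U_j\widetilde U_j^\top$, where both
factors have $r_j$ columns and spectral norm $\|W_j\|_{2\to2}^{1/2}$. These
factors and $w$ parameterize $\cF$ by a set $\Theta$ contained in a Euclidean
ball of $\mathbb R^p$, of radius $C_1$ say.

The map $(\vartheta,X)\mapsto f_\vartheta(X)$ is a composition of locally
Lipschitz maps. It is therefore Lipschitz, with some constant $C_2$, on the
compact product of that ball and $\{\|X\|_{2\to2}\le B_X\}$. A maximal
$(\delta/C_2)$-separated subset of $\Theta$ thus gives a $\delta$-cover of $\cF$
on every sample. By comparison of volumes, it has at most
$(1+2C_1C_2/\delta)^p$ points. Apply Corollary~\ref{cor:bern} with
$\delta=1/n$ and $C=2C_1C_2$.
\end{proof}

\end{document}
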